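\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\cost}{cost}

\title{Provable Approximation of the Adversarial Polytope\\ via Transport between Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a dual network for ReLU classifiers whose bounds are provably within a weight-independent factor of the truth when there is one hidden layer. The dual network of Wong and Kolter can overestimate the range of a logit by an arbitrarily large factor, even with two hidden neurons. So can the tightest single-neuron relaxation and the standard semidefinite relaxation. Our network lets the backpropagated signal cancel between neurons of a layer, at the price of a transport cost, and contains the original network as the case of zero transport. For one hidden layer with $n$ inputs and $N$ unstable neurons, the resulting polytope is wider than the \emph{exact} adversarial polytope by a factor $O(n^{3/2}N^2\log^3N)$ in every direction. A closed-form backward pass loses one more logarithm. For a convolutional layer, the factor for the polytope is independent of the image size. At any depth, a similar guarantee holds for each layer relative to its exact convex hull. The factor $N^2$ is necessary for all relaxations built from groups of boundedly many neurons. Unless $\mathrm P=\mathrm{NP}$, no efficient method attains $N^{1-\delta}\mathrm{poly}(n)$, or any finite end-to-end factor with two hidden layers.
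\end{abstract}

\section{Introduction}

A certified defense against adversarial examples has to enclose the \emph{adversarial polytope}, the set of outputs that a network can produce when its input is perturbed. \citet{wong} enclosed it by a linear program (LP), and proved that the dual of this program is itself a network. One backward pass therefore yields a certificate. Later verifiers have refined this construction with optimized slopes, stronger cuts and branching.

The theorem of Wong and Kolter says that the enclosure is valid. It does not say how large the enclosure is, and in fact no such bound holds. On $[-1,1]$ the function $[x]_+-[x-\delta]_+$ varies by $\delta$, while the LP reports a variation of at least $1/2$ for every $\delta\in(0,1)$. Each neuron is relaxed separately, so the two errors add although the two neurons cancel. Cancellation can involve many neurons at many scales, and merging near-duplicates does not remove it. A network can thus be almost constant around an example and still receive no certificate.

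In this paper we strengthen the dual network so that it is both valid and \emph{provably approximate}. We normalize the neurons at a random point of the input set and bound the differences between normalized neurons. In the dual, these bounds become a flow inside each layer. Our main result is that this flow accounts for \emph{all} cancellation in a layer, up to a polynomial factor. Whenever a combination of ReLUs is nearly affine on a convex set, its coefficients can be cancelled by a cheap flow. We assume nothing about the size, sign, separation or conditioning of the weights.

To our knowledge, this is the first weight-independent approximation ratio for any polynomial-time outer bound on the adversarial polytope of general networks with one hidden layer. In deeper networks the guarantee holds one layer at a time. It does not compose to an end-to-end ratio, and no efficient method has one unless $\mathrm P=\mathrm{NP}$.

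\section{Background and Related Work}

The first line of related work relaxes one neuron at a time. The triangle relaxation of \citet{ehlers} underlies the dual network of \citet{wong}, whose slopes are optimized by \citet{xu} and whose limits are studied by \citet{salman}. \citet{anderson} and \citet{tjandra} replace the triangle by the hull of a neuron together with all its inputs. \citet{raghunathan} use a semidefinite program (SDP). Proposition~\ref{prop:single} shows that all of these have unbounded ratio.

The second line couples neurons. \citet{singh} and \citet{muller} relax small groups jointly, and \citet{ferrari} and \citet{zhang} carry multipliers for such constraints through the backward pass. Our dual is derived in the same way. Differences of neurons also appear in the quadratic constraints of \citet{fazlyab} and in the differential verification of \citet{paulsen}. The idea of coupling pairs is therefore not new. Indeed, the exact hulls of all pairs over the input set imply our constraints, and so inherit our guarantee. What we add is the guarantee, a normalization under which one number per pair suffices, and a closed-form dual solution that uses only $N$ pairs.

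Existing analyses of tightness give additive errors that scale with the weights or the activation bounds \citep{banderson,tang}, or exactness in special cases \citep{chiu}. On the negative side, \citet{mao} show that even exact layerwise hulls are incomplete for deep networks. The \emph{maximum} of a network with one hidden layer is NP-hard to approximate within any factor, because its sign is hard to decide \citep{froese}. We approximate the \emph{width}, the maximum minus the minimum, which that obstruction does not affect.

Finally, our proof uses ideas from optimal transport. Finitely supported measures can be compared through a projection that keeps all pairs of atoms apart \citep{carriere,doss}, and we adapt this idea to neurons. The extra difficulties are that only values of the network are controlled, and that no single segment inside the input set need cross all the neurons. Estimating transport costs on a random tree is a standard device \citep{charikar,frt}.

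\section{Approximating the Adversarial Polytope}

We first define the outer bound and state its approximation ratio. We then write its dual as a network, give a closed-form dual solution, and derive the consequences for certification. The proofs are in Appendix~\ref{app:upper}. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Coupled Outer Bounds}

We use the notation of \citet{wong}. The network $f_\theta$ maps $z_1\in\mathbb R^n$ to $\hat z_k$ by
\[
\hat z_{i+1}=W_iz_i+b_i\quad(1\le i<k),\qquad z_i=[\hat z_i]_+\quad(1<i<k),
\]
where $[t]_\pm=\max\{\pm t,0\}$. Let $P_1=\{z_1:\|z_1-x\|_\infty\le\epsilon\}$. The adversarial polytope is $\mathcal Z_\epsilon(x)=f_\theta(P_1)$. The \emph{width} of a function $\phi$ on a compact set $X$ is
\[
w_X(\phi)=\max_X\phi-\min_X\phi .
\]
An outer bound $X'\supseteq X$ has \emph{ratio $R$} if $w_{X'}(\phi)\le R\,w_X(\phi)$ for every linear $\phi$.

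We build polytopes $P_i$ in the variables $(z_1,\dots,z_i)$, regarding $\hat z_i$ as an affine function on $P_{i-1}$. Take any bounds $\ell_i\le\hat z_i\le u_i$ that hold on $P_{i-1}$, and take the exact ones for $i=2$. The bounds computed by Wong and Kolter qualify. A pre-activation that vanishes on all of $P_{i-1}$ is given the bounds $0,0$. Let $\mathcal I_i$ be the set of \emph{unstable} neurons, those with $\ell_{i,j}<0<u_{i,j}$. The others lie in $\mathcal I_i^-$ or $\mathcal I_i^+$, and satisfy $z_{i,j}=0$ or $z_{i,j}=\hat z_{i,j}$ respectively. For $j\in\mathcal I_i$ we keep the triangle
\begin{equation}\label{eq:triangle}
[\hat z_{i,j}]_+\le z_{i,j}\le D_{i,j}(\hat z_{i,j}-\ell_{i,j}),\qquad D_{i,j}=\frac{u_{i,j}}{u_{i,j}-\ell_{i,j}}.
\end{equation}

\paragraph{Distances between neurons.}
An \emph{anchor} for layer $i$ is a point of $P_{i-1}$ at which the unstable pre-activations take nonzero values $a_{i,j}$. Let $s_{i,j}$ be $1$ if $a_{i,j}>0$ and $0$ otherwise. Introduce an extra index $0$, and define
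\[
r_{i,j}=\frac{z_{i,j}-s_{i,j}\hat z_{i,j}}{|a_{i,j}|},\qquad
h_{i,j}=-\frac{\hat z_{i,j}}{a_{i,j}},\qquad r_{i,0}=h_{i,0}=0 .
\]
If $z_{i,j}=[\hat z_{i,j}]_+$, then $r_{i,j}=[h_{i,j}]_+$. The following linear constraints are therefore valid:
\begin{equation}\label{eq:couple}
|r_{i,j}-r_{i,j'}|\le\Delta_{i,jj'}:=\max_{P_{i-1}}\big|[h_{i,j}]_+-[h_{i,j'}]_+\big|,
\qquad j,j'\in\mathcal I_i\cup\{0\}.
\end{equation}
We obtain $P_i$ from $P_{i-1}$ by adding the stable equalities, \eqref{eq:triangle} and \eqref{eq:couple}. Our outer bound $\tilde{\mathcal Z}_\epsilon(x)$ is the image of $P_{k-1}$ under $\hat z_k$. Omitting \eqref{eq:couple} gives the LP of Wong and Kolter, so our bound is never looser than theirs.

\subsection{The Approximation Ratio}

The best possible convex treatment of layer $i$, given $P_{i-1}$, is the hull of the whole layer,
\[
H_i=\operatorname{conv}\{(v,[\hat z_i(v)]_+):v\in P_{i-1}\}\subseteq P_i .
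\]
Optimizing over $H_i$ is NP-hard. Our main theorem says that $P_i$ approximates it.

\begin{theorem}\label{thm:ratio}
Fix a hidden layer $i$ of any network, with $N=|\mathcal I_i|\ge1$. Let $K\subset\mathbb R^N$ be the set of unstable pre-activation vectors over $P_{i-1}$, let $d\le N$ be its dimension, and let $S=\sum_{j\in\mathcal I_i}(1+\Delta_{i,j0})$.
\begin{enumerate}
\item For every anchor, $P_i\supseteq H_i$ has ratio $1+O(dNS\log^22N)$.
\item If $(a_{i,j})_j$ is uniform in $K$, then $S=N+O(dN\log2N)$ with probability at least $1/2$. If $i=2$ and the anchor is uniform in $P_1$, then $S=O(\sqrt n\,N\log 2N)$ with probability at least $1/2$.
\end{enumerate}
In particular, with one hidden layer and an anchor satisfying the last bound, $\tilde{\mathcal Z}_\epsilon(x)\supseteq\mathcal Z_\epsilon(x)$ has ratio
\[
O\big(n^{3/2}N^2\log^32N\big).
\]
\end{theorem}

Since $S$ can be computed, a bad anchor is recognized and redrawn.

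The proof restricts the network to segments that start at the anchor. Along a segment, the coefficient of a neuron is a jump in slope. Summation by parts turns the slopes into a flow between consecutive neurons. Each slope is bounded in terms of the true width and the gap between two kinks. It remains to choose segments whose gaps are, in aggregate, not much smaller than the distances $\Delta$.

For convolutions the size of the layer drops out. The \emph{support} of a neuron in the first hidden layer is the set of inputs on which it has nonzero weight. Call two unstable neurons \emph{adjacent} if their supports meet.

\begin{theorem}\label{thm:local}
Suppose that supports have size at most $s$, and that at most $B$ unstable neurons lie within graph distance $6$ of any given one. Then an anchor can be found in expected polynomial time for which $P_2\supseteq H_2$ has ratio $O(\sqrt s\,B^6\log^22B)$.
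\end{theorem}

A convolution with $C$ output channels and $t\times t$ filters has $B\le C(12t)^2$. Its ratio is thus bounded independently of both the weights and the image size.

\subsection{The Dual Network with Transport}

A \emph{flow} in layer $i$ is an antisymmetric matrix $\gamma_i$ indexed by $\mathcal I_i\cup\{0\}$. Its \emph{divergence} and \emph{cost} are
\[
q_{i,j}=\sum_{j'}\gamma_{i,jj'}\quad(j\in\mathcal I_i),\qquad
\cost(\gamma_i)=\sum_{j<j'}\Delta_{i,jj'}|\gamma_{i,jj'}| .
\]

\begin{theorem}\label{thm:dual}
For every network and every $c$,
\[
\min_{\hat z_k\in\tilde{\mathcal Z}_\epsilon(x)}c^T\hat z_k=\max_{0\le\alpha\le1,\ \gamma}J(c,\alpha,\gamma),
\]
where
\[
J=-\sum_{i=1}^{k-1}\nu_{i+1}^Tb_i-x^T\hat\nu_1-\epsilon\|\hat\nu_1\|_1
+\sum_{i=2}^{k-1}\Big(\sum_{j\in\mathcal I_i}D_{i,j}\ell_{i,j}[\tilde\nu_{i,j}]_+-\cost(\gamma_i)\Big).
\]
The variables are computed by the backward pass $\nu_k=-c$, $\hat\nu_i=W_i^T\nu_{i+1}$,
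\[
\tilde\nu_{i,j}=\hat\nu_{i,j}-\frac{q_{i,j}}{|a_{i,j}|},\qquad
\nu_{i,j}=\begin{cases}
0&j\in\mathcal I_i^-,\\
\hat\nu_{i,j}&j\in\mathcal I_i^+,\\
D_{i,j}[\tilde\nu_{i,j}]_+-\alpha_{i,j}[\tilde\nu_{i,j}]_-+s_{i,j}\dfrac{q_{i,j}}{|a_{i,j}|}&j\in\mathcal I_i.
\end{cases}
\]
\end{theorem}

With $\gamma=0$ this is the network in Theorem~1 of \citet{wong}. A nonzero flow moves signal between neurons before the triangles are charged for it.

\subsection{Computing Distances and Flows}

Each distance takes two LPs over $P_{i-1}$. Dropping the layer index,
\[
\max_{P_{i-1}}\big([h_j]_+-[h_{j'}]_+\big)
=\Big[\max_{P_{i-1}}\min\{h_j,h_j-h_{j'}\}\Big]_+
=\Big[\min_{0\le t\le1}\max_{P_{i-1}}(h_j-th_{j'})\Big]_+ .
\]
The first equality holds because the two functions being maximized have the same positive part, and the left one vanishes at the anchor. The second is the minimax theorem. For $i=2$ the last expression minimizes a convex function of $t$ with at most $n$ kinks. All the distances in that layer therefore cost $O(N^2n\log 2n)$ operations. Any upper bounds on the distances keep the certificate valid.

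Like $\alpha$ in the original method, $\gamma$ can be fixed without optimization. We use the following result of \citet{frt}, with Steiner points removed as in \citet{gupta}. Given a pseudometric $\Delta$ on $N+1$ points, one can sample in polynomial time a spanning tree $T$ whose path lengths satisfy $\mathbb E\,\Delta^T_{jj'}\le O(\log2N)\Delta_{jj'}$ for all pairs. Algorithm~\ref{alg} sends the entire signal along this tree. Then $\tilde\nu=0$, so $\alpha$ is irrelevant, and the pass is ordinary backpropagation with $O(N)$ extra operations per layer.

\begin{algorithm}[t]
\caption{Closed-Form Dual Bound $J_T(c)$}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $c$; for each hidden layer an anchor, the distances, and a tree rooted at $0$
\STATE $\nu_k:=-c$
\FOR{$i=k-1,\dots,2$}
\STATE $\hat\nu_i:=W_i^T\nu_{i+1}$, and $q_{i,j}:=|a_{i,j}|\hat\nu_{i,j}$ for $j\in\mathcal I_i$
\STATE $\gamma_{i,j\,\mathrm{parent}(j)}:=$ the sum of $q_i$ over the subtree of $j$; no flow off the tree
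\STATE $\nu_{i,j}:=0$, $\hat\nu_{i,j}$, $s_{i,j}\hat\nu_{i,j}$ on $\mathcal I_i^-$, $\mathcal I_i^+$, $\mathcal I_i$ respectively
\ENDFOR
\STATE \textbf{output:} the value $J$ of Theorem~\ref{thm:dual}
\end{algorithmic}
\end{algorithm}

Write $w(c)$ for the width of $c^T\hat z_k$ on the exact set $\mathcal Z_\epsilon(x)$.

\begin{theorem}\label{thm:pass}
Consider one hidden layer and an anchor with $S=O(\sqrt n\,N\log2N)$. The interval $[J_T(c),-J_T(-c)]$ always contains $c^T\mathcal Z_\epsilon(x)$. With probability at least $9/10$ over the tree, its length is at most $R\,w(c)$ for all $c$ simultaneously, where $R=O(n^{3/2}N^2\log^42N)$.
\end{theorem}

\subsection{Adversarial Guarantees}

Assume the setting and the good event of Theorem~\ref{thm:pass}. Let $J^*(c)$ be the larger of $J_T(c)$ and the bound of Wong and Kolter. Since $-J_T(-c)\ge c^Tf_\theta(x)$, we have
\begin{equation}\label{eq:twosided}
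c^Tf_\theta(x)-R\,w(c)\le J^*(c)\le\min_{\hat z_k\in\mathcal Z_\epsilon(x)}c^T\hat z_k .
\end{equation}

\paragraph{A converse to certification.}
The right inequality says that certified examples are robust. The left one says that sufficiently stable examples are certified.

\begin{corollary}
Let $y$ be the label and $c_{y'}=e_y-e_{y'}$. If $c_{y'}^Tf_\theta(x)>R\,w(c_{y'})$ for all $y'\ne y$, then $J^*$ certifies $x$. For every $x$, the robust loss $\log\sum_{y'}e^{-J^*(c_{y'})}$ is at least the worst-case cross-entropy, and at most the clean cross-entropy plus $R\max_{y'}w(c_{y'})$.
\end{corollary}

\paragraph{Comparing two networks.}
The difference of two networks with one hidden layer is another such network. Its width is at most twice its largest absolute value. Applying \eqref{eq:twosided} with $c=\pm1$ gives the following, with $N$ counting the unstable neurons of both.

\begin{corollary}
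For scalar networks $f,f'$ with one hidden layer, two backward passes give a certified upper bound on $\max_{P_1}|f-f'|$ that is within a factor $1+2R$ of its true value.
\end{corollary}

\section{Comparisons and Limits}

We now compare the ratio with those of other relaxations and with what any efficient method can achieve. The proofs are in Appendix~\ref{app:lower}.

\subsection{1D Example}

\begin{proposition}\label{prop:single}
Let $f(x)=[x]_+-[x-\delta]_+$ on $[-1,1]$, with $0<\delta<1$. Its width is $\delta$. The triangle LP, the exact single-neuron hulls and the SDP of \citet{raghunathan} report width at least $1/8$, even when imposed together. With the anchor $-1$, the constraints \eqref{eq:couple} certify $|f|\le3\delta$.
\end{proposition}

Certificates based on a Lipschitz constant also have unbounded ratio here, since that constant is $1$.

\subsection{Larger Groups of Neurons}

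The \emph{$m$-neuron relaxation} requires, for every set $I$ of at most $m$ hidden neurons, that the input and the activations in $I$ lie in the convex hull of their exact values. It implies every valid linear constraint on the input and $m$ neurons. For $m\ge2$ it implies ours.

\begin{proposition}\label{prop:groups}
For arbitrarily large $N$ there is a network with two inputs, one hidden layer and $N$ unstable neurons on which the $m$-neuron relaxation has ratio $\Omega(N^2/m^6)$ for every $m$.
\end{proposition}

Thus the dependence on $N$ in Theorems~\ref{thm:ratio} and~\ref{thm:pass} is sharp up to logarithms. In fixed dimension, one pass over $N$ pairs has the same worst-case exponent as the optimum over all groups of any fixed size.

\subsection{Arbitrary Efficient Methods}

\begin{proposition}\label{prop:hard}
Fix $0<\delta<1$ and $C>0$. For one hidden layer it is NP-hard to approximate $w(c)$ within $N^{1-\delta}n^C$. For two hidden layers it is NP-hard to decide whether $w(c)>0$, and hence to approximate $w(c)$ within any finite factor.
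\end{proposition}

The second statement is a familiar consequence of the hardness of verification \citep[cf.][]{froese}. We include it because it marks the scope of Theorem~\ref{thm:ratio}.

\section{Conclusion}

We have shown that a flow within each layer turns the dual network into an approximation algorithm. It approximates the exact hull of every layer, and the exact adversarial polytope when there is one hidden layer, within a factor that does not depend on the weights.

Two questions remain. The first is the optimal exponent of $N$ among all efficient methods. We have determined it for groups of bounded size, but in general we only place it between $1$ and $2$, and we do not know whether the powers of $n$ and $B$ are needed. The second is practical. Our factors are large worst-case bounds, and we have run no experiments on how much transport helps on trained networks.

\appendix
\section{Approximation Guarantees}\label{app:upper}

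\subsection{Two Standard Estimates}

\begin{lemma}\label{lem:small}
Let $y$ be uniform in a compact convex set of dimension $d\ge1$. Let $g$ be affine on this set, with $M=\max|g|>0$. Then $\Pr[|g(y)|\le tM]\le4dt$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume that $t<1/2$ and that the event is nonempty. The range of $g$ then has length $L\ge M/2$. Over any level set of $g$, the convex set contains two cones whose apexes are a maximizer and a minimizer of $g$. Comparing volumes shows that the density of $g(y)$ is at most $d/L$. The probability is therefore at most $2tMd/L\le4dt$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $Y_1,\dots,Y_m\ge0$ be random variables, possibly dependent, with $\Pr[Y_l>t]\le A/t$ for all $t>0$. For any weights $\lambda_l\ge0$, with probability at least $1/2$,
\[
\sum_l\lambda_lY_l\le4A(1+\log4m)\sum_l\lambda_l .
\]
\end{lemma}

\begin{proof}
With probability at least $3/4$, no $Y_l$ exceeds $4mA$. Integrating the tail gives $\mathbb E\min\{Y_l,4mA\}\le A(1+\log4m)$. Apply Markov's inequality to the truncated sum.
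\end{proof}

\subsection{Small Width Implies a Cheap Flow}

Let $X$ be compact and convex, let $o\in X$, and let $h_1,\dots,h_N$ be affine functions with $h_j(o)=-1$. Put $h_0=0$ and
\[
\Delta_{jj'}=\max_X\big|[h_j]_+-[h_{j'}]_+\big|,\qquad\mu_j=\Delta_{j0},\qquad S=\sum_{j=1}^N(1+\mu_j).
\]
Let $K$ be the image of $X$ under $(h_1,\dots,h_N)$ and let $d$ be its dimension. We also regard each $h_j$ as a function on $K$.

\begin{lemma}\label{lem:flow}
There are numbers $\kappa_e\ge0$, indexed by the pairs $e\subset\{0,\dots,N\}$ with $\Delta_e>0$, such that
\[
\sum_e\kappa_e\Delta_e=O(dNS\log^22N)
\]
and the following holds. For every $f=\phi_0+\sum_jq_j[h_j]_+$ with $\phi_0$ affine on $X$, some flow $\gamma$ with divergence $q$ satisfies $|\gamma_e|\le\kappa_e\,w_X(f)$ whenever $\Delta_e>0$.
\end{lemma}

\begin{proof}
Indices at distance zero define the same function on $X$. Choose one representative of each class, with $0$ representing its own class. Moving each coefficient to its representative uses only pairs of length zero and leaves $f$ unchanged. We may therefore assume that all distances are positive. If no neuron remains there is nothing to prove, and otherwise $d\ge1$.

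\emph{Step 1: grouping the neurons.} For $j,j'\ge1$ define
\begin{equation}\label{eq:rho}
\rho(j,j')=\frac{\Delta_{jj'}}{\mu_j+\mu_{j'}+\Delta_{jj'}} .
\end{equation}
This is the Steinhaus transform of $\Delta$, and it is a metric. Indeed, replacing $\Delta_{jj'}$ by $\Delta_{jl}+\Delta_{lj'}$ does not decrease the fraction, and the new denominator is at least those of $\rho(j,l)$ and $\rho(l,j')$.

For every $D>0$, a metric $\rho$ on $N$ points has a random partition into groups of diameter at most $D$ that separates each pair $j,j'$ with probability $O(\log2N)\rho(j,j')/D$ \citep{bartal,frt}. Take $D=1/20$. Since $\mu_{j'}\le\mu_j+\Delta_{jj'}$,
\begin{equation}\label{eq:close}
\Delta_{jj'}\le\mu_j/9\quad\text{whenever $j$ and $j'$ share a group.}
\end{equation}
For ordered pairs $j\ne j'$ let $\bar\Delta_{jj'}=\min\{\Delta_{jj'},\mu_j\}$. Set $\beta_{jj'}=1$ if the two neurons share a group, and $\beta_{jj'}=\mu_j/\bar\Delta_{jj'}$ otherwise. As $\rho(j,j')\le\bar\Delta_{jj'}/\mu_j$, we have $\mathbb E\beta_{jj'}=O(\log2N)$. Fix a partition with
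\begin{equation}\label{eq:beta}
\sum_j(1+\mu_j)\sum_{j'\ne j}\beta_{jj'}=O(NS\log2N).
\end{equation}

\emph{Step 2: a cap for each group.} In a group $G$ choose a member $p$. Write $\mu=\mu_p$ and $K_G=\{y\in K:h_p(y)\ge\mu/2\}$, a convex set of dimension $d$. By \eqref{eq:close}, every $j\in G$ satisfies $\mu_j\le10\mu/9$ and
\begin{equation}\label{eq:active}
|h_j-h_p|\le\mu/9,\qquad h_j\ge7\mu/18\ge\mu_j/3\qquad\text{on }K_G .
\end{equation}
We claim that for $j\in G$ and every other neuron $j'$, in $G$ or not,
\begin{equation}\label{eq:visible}
\delta:=\max_{K_G}|h_j-h_{j'}|\ge\bar\Delta_{jj'}/20 .
\end{equation}
If $\delta\ge\mu/18$, then $\delta\ge\mu_j/20$ and we are done. Otherwise each $h\in\{h_j,h_{j'}\}$ satisfies $|h-h_p|\le\mu/6$ on $K_G$. Let $v$ maximize $h_p$ on $K$, and let $y\in K$ have $h(y)\ge0$.

The point $y'=v+(y-v)/5$ lies in $K_G$. If it did not, $h_p$ would equal $\mu/2$ at $v+\lambda(y-v)$ for some $\lambda<1/5$. There we would have both $h\le2\mu/3$ and $h\ge(1-\lambda)h(v)>\frac45\cdot\frac56\mu=2\mu/3$. Since $y=5y'-4v$, it follows that $|h_j(y)-h_{j'}(y)|\le9\delta$. This covers every point at which either neuron is positive. Hence $\Delta_{jj'}\le9\delta$, which proves \eqref{eq:visible}.

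\emph{Step 3: a point in each cap.} Draw $y_G$ uniformly from $K_G$. For $j\in G$ and $j'\ne j$ put
\[
Y_{jj'}=\frac{\bar\Delta_{jj'}}{|h_j(y_G)-h_{j'}(y_G)|}.
\]
By \eqref{eq:visible} and Lemma~\ref{lem:small}, $\Pr[Y_{jj'}>t]\le80d/t$. By \eqref{eq:beta} and Lemma~\ref{lem:weak}, we can fix the points so that all $Y_{jj'}$ are finite and
\begin{equation}\label{eq:total}
\sum_j(1+\mu_j)\sum_{j'\ne j}\beta_{jj'}Y_{jj'}=O(dNS\log^22N).
\end{equation}
Replace each $y_G$ by a preimage in $X$. None of these choices depends on $f$.

\emph{Step 4: reading a flow from the slopes.} Fix $G$. Put $t_j=h_j(y_G)$ for all $j\ge1$, and $\omega=w_X(f)$. For $\tau\ge0$ the point $(y_G+\tau o)/(1+\tau)$ lies in $X$. Since $h_j(o)=-1$,
\[
F(\tau):=(1+\tau)\Big(f\Big(\frac{y_G+\tau o}{1+\tau}\Big)-f(o)\Big)
=(\text{affine in }\tau)+\sum_{j=1}^Nq_j[t_j-\tau]_+ ,
\]
and $|F(\tau)|\le(1+\tau)\omega$. The positive $t_j$ cut $(0,\infty)$ into intervals $I$ on which $F$ has constant slope $\sigma_I$. For $j\in G$, the number $t_j$ is positive and differs from all other $t_{j'}$. The slope therefore increases by exactly $q_j$ at $t_j$.

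Label an endpoint by $j$ if it equals $t_j$ for some $j\in G$, and by $0$ otherwise. For each interval with a nonzero label, send $\sigma_I$ units from its left label to its right label. This flow has divergence $q_j$ at each $j\in G$, and zero at all other neurons. The sum over all groups has divergence $q$.

\emph{Step 5: the cost.} Let $I$ have an endpoint $t_j$ with $j\in G$, and let $e$ be its pair of labels. Then $\Delta_e\le\mu_j$. Consider the subinterval of $I$ next to $t_j$ of length $\min\{|I|,\mu_j\}$. On it $\tau\le2\mu_j$, so
\[
|\sigma_I|\le\kappa_I\,\omega,\qquad\kappa_I:=\frac{4(1+\mu_j)}{\min\{|I|,\mu_j\}},\qquad
\kappa_I\Delta_e\le4(1+\mu_j)\max\Big\{1,\frac{\Delta_e}{|I|}\Big\}.
\]
There are three cases for the other endpoint of $I$.
\begin{itemize}
\item It is $t_{j'}$ with $j'\in G$. Then $\Delta_e=\bar\Delta_{jj'}$, so $\Delta_e/|I|=\beta_{jj'}Y_{jj'}$.
\item It is $t_{j'}$ with $j'\notin G$. Then $\Delta_e=\mu_j$, so again $\Delta_e/|I|=\beta_{jj'}Y_{jj'}$.
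\item It is $0$ or $\infty$. Then $\Delta_e/|I|\le3$ by \eqref{eq:active}.
\end{itemize}
Let $\kappa_e$ be the sum of $\kappa_I$ over the intervals with labels $e$. Each neuron labels endpoints of two intervals, so
\[
\sum_e\kappa_e\Delta_e\le\sum_j4(1+\mu_j)\Big(6+\sum_{j'\ne j}\beta_{jj'}Y_{jj'}\Big).
\]
Now apply \eqref{eq:total}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

Drop the layer index. Apply Lemma~\ref{lem:flow} with $X=P_{i-1}$ and $o$ the anchor, and put $R_0=\sum_e\kappa_e\Delta_e$. The set $K$ of the lemma differs from that of the theorem only by a scaling of coordinates.

On $P_i$, any linear function can be written as $\phi=\phi_0+\sum_jq_jr_j$ with $\phi_0$ affine on $P_{i-1}$. Its width $\omega$ on $H_i$ equals the width of $f=\phi_0+\sum_jq_j[h_j]_+$ on $P_{i-1}$. With the flow from the lemma, \eqref{eq:couple} gives, everywhere on $P_i$,
\begin{equation}\label{eq:remainder}
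\Big|\sum_jq_jr_j\Big|=\Big|\sum_{j<j'}\gamma_{jj'}(r_j-r_{j'})\Big|\le\cost(\gamma)\le R_0\omega .
\end{equation}
This applies in particular at exact activations, so $\phi_0$ has width at most $(1+2R_0)\omega$. A second use of \eqref{eq:remainder} gives $w_{P_i}(\phi)\le(1+4R_0)\omega$. This proves part 1.

For part 2, note that $\mu_j\le\max_K|\hat z_j|/|a_j|$. Lemmas~\ref{lem:small} and~\ref{lem:weak} give the first bound when $d\ge1$, and all $\mu_j$ vanish when $d=0$.

Now let $i=2$, let the anchor be uniform in $P_1$, and let $v_j$ be the weight vector of neuron $j$. The range of $\hat z_j$ has length $2\epsilon\|v_j\|_1$ and contains zero, so $1+\mu_j\le Y_j:=2\epsilon\|v_j\|_1/|a_j|$. Hyperplane sections of a unit cube have volume at most $\sqrt2$ \citep{ball}. The density of $a_j$ is therefore at most $1/(\sqrt2\epsilon\|v_j\|_2)$, and
\begin{equation}\label{eq:anchor}
\Pr[Y_j>t]\le\frac{3\|v_j\|_1}{t\|v_j\|_2}\le\frac{3\sqrt n}{t}.
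\end{equation}
Lemma~\ref{lem:weak} gives $S\le\sum_jY_j\le S^*=O(\sqrt n\,N\log2N)$ with probability at least $1/2$. Moving each coordinate of such an anchor by at most $\epsilon/S^*$ at most doubles each $Y_j$, so $O(\log 2nN)$ random bits per coordinate suffice.

With one hidden layer, $d\le n$ and the image of $H_2$ under $\hat z_3$ is the convex hull of $\mathcal Z_\epsilon(x)$. This gives the last statement. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

By the first inequality in \eqref{eq:anchor}, the event $Y_j>9\sqrt sB$ has probability at most $1/(3B)$. It depends only on the coordinates in the support of $j$, and so shares variables with at most $B-1$ other such events. If events determined by independent variables each have probability at most $1/(eB)$ and share variables with at most $B-1$ others, then resampling avoids them all in expected polynomial time \citep{moser}. We thus obtain an anchor with $1+\mu_j\le9\sqrt sB$ for all $j$.

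Take $\phi,f,q,\omega$ as in the previous proof, and fix a point of $P_2$. By the argument following \eqref{eq:remainder}, it suffices to show that $|\sum_jq_jr_j|=O(\sqrt sB^6\log^22B)\,\omega$.

\emph{Local widths.} Let $V_l(p)$ be the set of unstable neurons within graph distance $l$ of $p$. Let $U_p$ be the union of the supports in $V_2(p)$. Let $X_p\subseteq P_1$ consist of the points that agree with the anchor outside $U_p$, and put $\omega_p=w_{X_p}(f)$. Only neurons of $V_3(p)$ have support meeting $U_p$.

Color the neurons greedily with $B$ colors so that neurons of equal color are at distance at least $7$. Within one color the sets $U_p$ are disjoint, and no support meets two of them. Changes of the input on these sets therefore have additive effects on $f$. Summing over the colors gives
\begin{equation}\label{eq:additive}
\sum_p\omega_p\le B\omega .
\end{equation}

\emph{A partition of unity.} All $\mu_j$ are positive, so \eqref{eq:rho} defines a pseudometric. If $j$ and $p$ have disjoint supports, either neuron can be maximized while the other stays at its anchor value. Then $\Delta_{jp}\ge\max\{\mu_j,\mu_p\}$ and $\rho(j,p)\ge1/3$. Define
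\[
\chi_p(j)=\frac{[1-3\rho(j,p)]_+}{\sum_{p'}[1-3\rho(j,p')]_+}.
\]
The denominator is at least $1$ and has at most $B$ nonzero terms. Hence $\sum_p\chi_p=1$, the function $\chi_p$ vanishes outside $V_1(p)$, and $|\chi_p(j)-\chi_p(j')|\le9B\rho(j,j')$.

Fix $p$. Put $\lambda_j=\chi_p(j)r_j$ and $\lambda_0=0$, and let $\Delta^p$ denote the distances computed over $X_p$. We claim that $|\lambda_j-\lambda_{j'}|\le10B\Delta^p_{jj'}$. It is enough to consider $j\in V_1(p)$.
\begin{itemize}
\item If $j'\in V_2(p)$, then $\Delta^p_{jj'}=\Delta_{jj'}$. By \eqref{eq:couple}, $|\lambda_j-\lambda_{j'}|\le9B\mu_j\rho(j,j')+\Delta_{jj'}\le10B\Delta_{jj'}$.
\item Otherwise $j'=0$, or its support is disjoint from that of $j$. Then $\lambda_{j'}=0$ and $\Delta^p_{jj'}\ge\mu_j\ge|\lambda_j|$.
\end{itemize}

Apply Lemma~\ref{lem:flow} to $f$ on $X_p$ with the neurons $V_3(p)$. Their number and the dimension of their image are at most $B$, and the corresponding sum $S$ is at most $9\sqrt sB^2$. We obtain a flow of $\Delta^p$-cost $O(\sqrt sB^4\log^22B)\,\omega_p$. Pairing it with $\lambda$ as in \eqref{eq:remainder} gives
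\[
\Big|\sum_jq_j\chi_p(j)r_j\Big|=O(\sqrt sB^5\log^22B)\,\omega_p .
\]
Sum over $p$ and use \eqref{eq:additive}. \qed

\subsection{Proof of Theorem~\ref{thm:dual}}

Let $M_i(\hat\nu)=\min_{P_i}(-\hat\nu^Tz_i)$. The primal value is $-\nu_k^Tb_{k-1}+M_{k-1}(\hat\nu_{k-1})$, and $M_1(\hat\nu)=-x^T\hat\nu-\epsilon\|\hat\nu\|_1$.

Fix $i\ge2$. The polytope $P_i$ is nonempty and bounded. By LP duality we may remove \eqref{eq:couple} in layer $i$, add $\sum_jq_{i,j}r_{i,j}-\cost(\gamma_i)$ to the objective, and maximize over $\gamma_i$. Omitting indices, an unstable neuron then contributes $-\tilde\nu z-(sq/|a|)\hat z$.

Since $\ell\le\hat z\le u$ on $P_{i-1}$, the interval \eqref{eq:triangle} is nonempty at every point of $P_{i-1}$. The minimum of the contribution over this interval is
\[
-D[\tilde\nu]_+(\hat z-\ell)+[\tilde\nu]_-[\hat z]_+-\frac{sq}{|a|}\hat z
=\max_{0\le\alpha\le1}\big(D\ell[\tilde\nu]_+-\nu\hat z\big).
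\]
Stable neurons contribute $-\nu\hat z$. For fixed $\gamma_i$, the total is affine in $\alpha_i$ and affine on $P_{i-1}$. The minimax theorem gives
\[
M_i(\hat\nu_i)=\max_{\alpha_i,\gamma_i}\Big(\sum_{j\in\mathcal I_i}D_{i,j}\ell_{i,j}[\tilde\nu_{i,j}]_+-\cost(\gamma_i)-\nu_i^Tb_{i-1}+M_{i-1}(W_{i-1}^T\nu_i)\Big).
\]
Substituting for $i=k-1,\dots,2$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:pass}}

Validity follows from Theorem~\ref{thm:dual}. With $q$ as in Algorithm~\ref{alg}, we have $c^Tf_\theta=\phi_0-\sum_jq_j[h_j]_+$, where $\phi_0$ is the linearization at the anchor. Let $L$ be the cost of the unique flow on $T$ with divergence $q$. Then
\[
J_T(c)=\min_{P_1}\phi_0-L,\qquad-J_T(-c)=\max_{P_1}\phi_0+L .
\]
As in \eqref{eq:remainder}, $|c^Tf_\theta-\phi_0|\le L$. The interval thus has length at most $w(c)+4L$.

Take the flow that Lemma~\ref{lem:flow} gives for $-c^Tf_\theta$, and reroute each pair along its path in $T$. The result is the tree flow, and pairs at distance zero have tree distance zero. Hence $L\le w(c)\sum_e\kappa_e\Delta^T_e$. The last sum does not depend on $c$, and its expectation is $O(\log2N)\sum_e\kappa_e\Delta_e$. Markov's inequality completes the proof. \qed

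\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:single}}

Let $X_1$ be uniform on $\{\pm\frac12\}$. Let $X_2$ equal each of $\pm1$ with probability $\frac18$, and $0$ otherwise. Both have mean $0$ and second moment $\frac14$. The moment matrices of $(1,X_1,[X_1]_+)$ and $(1,X_2,[X_2-\delta]_+)$ thus share their leading $2\times2$ block. Realize them as Gram matrices with the first two vectors in common. This gives a positive semidefinite matrix indexed by the constant, the input and both neurons.

Each remaining constraint of the three relaxations involves at most one neuron and is valid for its exact values, so it holds in expectation. The objective is $\frac14-\frac{1-\delta}8\ge\frac18$. The value $0$ is also feasible.

With the anchor $-1$ we have $h_1=x$ and $h_2=(x-\delta)/(1+\delta)$. Thus $\Delta_{12}\le2\delta$ and $\Delta_{20}\le1$. The output is $(r_1-r_2)-\delta r_2$, which has absolute value at most $3\delta$. \qed

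\subsection{Proof of Proposition~\ref{prop:groups}}

For a positive integer $M$, let $Q$ interpolate $t^2$ linearly at the multiples of $1/M$. Then $0\le Q(t)-t^2\le1/(4M^2)$, and the slope of $Q$ jumps by $2/M$ at each knot. On $[-1,1]^2$ put
\[
f(x)=2Q(x_1)+2Q(x_2)-Q(x_1+x_2)-Q(x_1-x_2).
\]
By the parallelogram identity, $f$ has width at most $3/(2M^2)$. It is a network with $N=12M-4$ unstable neurons: vertical ones $[x_1-b]_+$ with coefficient $4/M$, horizontal ones $[x_2-b]_+$, and diagonal ones $[x_1\pm x_2-b]_+$. Stable neurons supply the affine part.

Start from the mean input and mean activations under the uniform distribution, which form a feasible point. Let $\psi(t)=(1-t^2)^2$, and raise the activation of each vertical neuron by $\eta\psi(b)$. At least $M$ knots have $|b|\le\frac12$, so the output rises by at least $2\eta$. It remains to show that the new point is feasible for some $\eta=\Omega(m^{-6})$.

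Fix a set $I$ of at most $m$ neurons. Write each diagonal neuron $j\in I$ as $[x_1-t_j(x_2)]_+$. Let $E$ be the set of $x_2\in[-1,1]$ for which every such $t_j(x_2)$ is at distance at least $m^{-2}$ from the knot of every vertical neuron in $I$. At most $m^2/4$ pairs each exclude length $2m^{-2}$, so $|E|\ge3/2$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta(0)=0$ and $\zeta=1$ outside $(-1,1)$. Set
\[
\Phi(x)=\psi(x_1)\prod_{\text{diagonal }j\in I}\zeta\big(m^2(x_1-t_j(x_2))\big).
\]
Then $|\partial_1^2\Phi|=O(m^6)$. For a small absolute constant $c_0$ and $\eta=c_0m^{-6}$, the function
\[
\frac14+\frac{\eta}{|E|}\,\mathbf 1_E(x_2)\,\partial_1^2\Phi(x)
\]
is therefore nonnegative on the square.

Both $\Phi$ and $\partial_1\Phi$ vanish at $x_1=\pm1$. Integrating by parts in $x_1$, the function $\partial_1^2\Phi$ integrates to zero against anything affine in $x_1$, and to $\Phi(t,x_2)$ against $[x_1-t]_+$ for $|t|\le1$. The displayed function is thus a probability density. It preserves the means of the input, of the stable and horizontal neurons, and of the diagonal neurons in $I$. It raises the mean of each vertical neuron in $I$ by exactly $\eta\psi(b)$. The new point therefore lies in the hull for $I$, and the ratio is $\Omega(M^2/m^6)$. \qed

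\subsection{Proof of Proposition~\ref{prop:hard}}

For every $\delta'>0$, it is NP-hard to approximate the independence number $A$ of a graph on $V$ vertices within $V^{1-\delta'}$ \citep{zuckerman}. Isolated vertices can be counted separately, so assume there are none.

Give each edge $e$ an input $x_e\in[-1,1]$, and give its two endpoints opposite signs $\sigma_{v,e}$. For a fixed integer $t\ge1$ define
\[
p_v(x)=\sum_{e\ni v}(1-\sigma_{v,e}x_e)\ge0,\qquad
f_t(x)=\sum_{v_1,\dots,v_t}\big[1-p_{v_1}(x)-\dots-p_{v_t}(x)\big]_+ .
\]
Adjacent vertices satisfy $p_v+p_{v'}\ge2$. Hence $\{v:p_v(x)<1\}$ is independent, and $0\le f_t\le A^t$. The lower bound is attained at $x=0$. The upper bound is attained by making $p_v$ vanish on a maximum independent set.

Thus $f_t$ has width $A^t$, with $N=V^t$ and $n\le V^2$. A factor $N^{1-\delta}n^C$ for the width would approximate $A$ within $V^{1-\delta+2C/t}$. This is NP-hard once $t\ge4C/\delta$.

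Finally, for an integer $l\ge0$, the network $[f_1-l]_+$ has two hidden layers, and it has positive width exactly when $A>l$. \qed

\end{document}
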